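# Entropic Causal Inference: Tight Limits on Graph Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference is known to recover a causal graph on $n$-state variables from the exact joint distribution, provided the mechanisms are random and every noise variable has low entropy and is spread over $\Omega(n)$ states. We determine how far the support condition and the need for the exact distribution can be relaxed, for every graph and every potential edge. On $v$ nodes, any $\omega(n^{(v-2)/(2v-2)})$ noise states suffice. Below this order, two different graphs can be coupled to produce identical joint distributions. Under the original support condition and with bounded entropy, deciding whether $i$ directly causes $j$ takes on the order of $n^{\kappa/2}(\log n)^{\lfloor\kappa/2\rfloor+1}$ samples, where $\kappa$ is the maximum number of disjoint indirect paths from $i$ to $j$. Orienting a known skeleton takes only on the order of $\log n$ samples. The lower bounds hold against every method, and a single algorithm matches all three.

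## 1. Introduction

Whether a cause acts directly or only through mediators determines which interventions can block its effect. A causal graph records this information. When experiments are unavailable, the graph must be learned from observations, and this requires assumptions about how the data were generated.

For categorical data, *entropic causal inference* assumes that the unobserved noise has small entropy (Kocaoglu et al., 2017; Compton et al., 2020). Compton, Greenewald, Katz and Kocaoglu (2022) extended the framework from pairs to graphs. They identify any graph of constant size with uniformly random mechanisms, provided that each noise variable has entropy $o(\log\log n)$ and has $\Omega(n)$ states of probability $\Omega(1/(n\log n))$.

Two features of that theorem invite improvement. First, it imposes the support condition at every node, although their two-variable theorem needs it only for the cause. The condition could be an artifact of their peeling algorithm, in which each node takes a turn as a source. Second, the theorem uses the exact joint distribution. The entire system can have constant entropy, so one might hope that very few samples would do.

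We find the limit of both improvements. Our contributions are these:

1. We give a formula for the number of noise states at which each potential edge becomes identifiable (Theorem 4.2). In particular, $\Omega(n)$ can be replaced by $\sqrt n$ for all graphs of constant size, and by no smaller power of $n$.
2. We determine the sample complexity of each potential edge, including the logarithmic factors (Theorem 5.2). For general graphs on $v$ nodes it is $n^{v/2-1}(\log n)^{\lfloor v/2\rfloor}$.
3. We show that the polynomial part of the sample lower bound holds for every noise distribution. Even with adaptive interventions of bounded size, the exponent grows linearly in $v$ (Theorem 5.3).
4. We give an algorithm that matches the bounds in items 1 and 2. Its first step finds a causal order from $\omega(\log n)$ samples when the entropy is bounded. The statistical cost of this model therefore lies almost entirely in the skeleton.

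## 2. Related Work

The closest work is Compton et al. (2022), whose model we use. Their proof contrasts a line graph with a diamond graph, and observes that two source states collide on both branches of the diamond with probability $n^{-2}$. That observation is our starting point. They use the rarity of collisions to orient edges, and we show that the same rarity hides edges. For two variables, Compton et al. (2020) prove that $O(n^2\log n)$ samples suffice when the cause is sufficiently uniform. We know of no earlier identifiability or sample lower bound for the graph model.

Ghoshal and Honorio (2017) give information-theoretic lower bounds for general Bayesian network structure learning. Canonne et al. (2018) give lower bounds for conditional independence testing, one of which also uses a random function. Our bounds concern typical mechanisms on each given graph. Deterministic relations are a classical obstacle to faithfulness (Spirtes et al., 2000), and near-violations of faithfulness are common in Gaussian models (Uhler et al., 2013). We locate exactly where an obstacle of this kind appears in the entropic model. Bello and Honorio (2018) recover transitive edges by intervening on parent sets. Theorem 5.3 shows the cost of using smaller interventions here.

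Our ordering step is related to the entropy ordering of Gao and Aragam (2021) and the variance sorting of Reisach et al. (2021). We also borrow two techniques. Bounding collisions of random maps by cuts comes from network coding (Ahlswede et al., 2000). The moment calculation for Theorem 4.2 follows the theory of small subgraphs of random graphs (Erdős and Rényi, 1960; Bollobás, 1981).

## 3. Background and Notation

**Random Causal Models:** Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $v$ nodes. The variables satisfy
$$X_u=f_u(X_{\mathrm{Pa}(u)},E_u)\in[n],$$
where the $E_u$ are independent and finitely supported. An argument of $f_u$ is called a *cell*. The entries in all cells of all tables $f_u$ are independent and uniform on $[n]$. The tables are drawn once and determine a joint distribution $p_f$, from which samples are drawn independently.

Unless stated otherwise, $v$ is fixed and $n\to\infty$. Logarithms are in base 2. "With high probability" (w.h.p.) means probability $1-o(1)$ over tables and samples. This is weaker than the convention of Compton et al. (2022), who require polynomially small failure probability.

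**Low-Entropy Noise:** Fix a constant $c_0>0$ and put $\varepsilon=c_0/\log n$.

**Assumption 3.1.** Every $E_u$ has entropy at most $h$ and has at least $s$ states of probability at least $\varepsilon/s$. Here $2\le s\le n$ and $h=o(\log n)$.

The assumption of Compton et al. (2022) is the case $s=\Theta(n)$, $h=o(\log\log n)$.

Label a most likely state of each $E_u$ by $0$. By Jensen's inequality,
$$\Pr(E_u=0)\ \ge\ \sum_a\Pr(E_u=a)^2\ \ge\ 2^{-h}.\tag{1}$$
Let $T_u$ be a set of $s-1$ nonzero states, each of probability at least $\varepsilon/s$.

*Spike noise* on $s$ states gives mass $\varepsilon/s$ to each of $s-1$ nonzero states and the rest to $0$. It satisfies Assumption 3.1 with $h=1+c_0$.

**Candidate Edges and Witnesses:** A pair $(i,j)$ of distinct nodes is a *candidate* if $i$ is not a descendant of $j$. For a candidate we use the following notation:

- $G^+$ and $G^-$ are $G$ with and without the edge $i\to j$. Both use the same noise distributions.
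- $Q=\mathrm{Pa}(j)\setminus\{i\}$.
- $W$ is the set of nodes other than $j$ and its descendants. It contains $Q\cup\{i\}$ and is closed under taking parents.

An algorithm *decides* $(i,j)$ if its output contains $i\to j$ exactly when the true graph does. If its data under $G^+$ and $G^-$ are within total variation distance $\delta$, it errs with probability at least $(1-\delta)/2$ on one of them. This remains true if it knows the noise distributions and the rest of the graph.

A *run* $(e,I,z)$ evaluates the model with noise vector $e$ while forcing $X_I=z$. We identify a noise vector with the run that has $I=\emptyset$.

**Definition 3.2 (Witness).** Two runs form a *witness* for $(i,j)$ if they give the same value to $X_Q$ and different values to $X_i$.

This property depends only on what happens in $W$, so it is the same in $G^+$ and $G^-$. All our lower bounds use the following lemma, proved in Appendix A.

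**Lemma 3.3.** For any fixed finite set $\Omega$ of runs, the tables of $G^+$ and $G^-$ can be coupled so that, whenever $\Omega$ contains no witness, every run in $\Omega$ has the same outcome in both models.

## 4. Tightening the Support Requirement

The threshold depends on where the two runs of a witness can differ. A *pattern* is a set $D\subseteq W\setminus Q$ containing $i$. Write $D^\downarrow$ for $D$ together with its children in $W$. For $A\subseteq W$, write $A^\uparrow$ for $A$ together with its parents.

**Definition 4.1 (Support exponent).** For a candidate $(i,j)$, let
$$\gamma(i,j)=\min_{\text{patterns }D}\ \max_{\emptyset\ne A\subseteq W}\left(1-\frac{|A^\uparrow|+|A^\uparrow\cap D|}{|A|+|A\cap D^\downarrow|}\right).\tag{2}$$

**Theorem 4.2.** Fix a DAG and a candidate $(i,j)$, and let $\gamma=\gamma(i,j)$.

(a) If every $E_u$ has at most $s=o(n^\gamma)$ states of positive probability, then $G^+$ and $G^-$ can be coupled so that their joint distributions are identical w.h.p.

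(b) Under Assumption 3.1 with $s=\omega(n^\gamma)$, Algorithm 1 (Section 5.1) decides $(i,j)$ w.h.p. from $n^v$ samples, and hence also from $p_f$.

Maximizing over graphs shows how far the original support condition can be weakened.

**Corollary 4.3.** Let $v\ge3$ and $\gamma_v=(v-2)/(2v-2)$. Under Assumption 3.1 with $s=\omega(n^{\gamma_v})$, every DAG on $v$ nodes is identifiable w.h.p. With spike noise on $s=o(n^{\gamma_v})$ states, every algorithm given $p_f$ fails on some such DAG with probability at least $1/2-o(1)$.

The hidden edge has a large causal effect. Take spike noise, hold $X_Q$ fixed by intervention, and move $X_i$ between two given values. In $G^-$ the distribution of $X_j$ is unchanged. In $G^+$ it moves by $1-o(1)$ in total variation, with probability at least $1-1/n$.

**Proof overview for Theorem 4.2.** The possible combinations of a variable and its parents form a random relation of density about $s/n$. A witness with pattern $D$ is a copy, inside these relations, of a hypergraph made by gluing two copies of $W$ outside $D$. The fraction in (2) is the ratio of vertices to hyperedges in a part of this hypergraph. Below the threshold, every pattern has a part too dense to appear, and Lemma 3.3 applies. Above it, a second moment argument finds a copy. Submodularity shows that only the symmetric parts listed in (2) need to be checked. Appendix B has the full proof.

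## 5. Learning Graphs from Finite Samples

We now return to $s=\Theta(n)$. Witnesses exist in this regime, and the question is how long it takes to observe one.

**Definition 5.1 (Indirect connectivity).** For a candidate $(i,j)$, let $\kappa(i,j)$ be the maximum number of directed paths from $i$ to $j$ in $G^-$ with pairwise disjoint interiors. Put
$$N_\kappa=n^{\kappa/2}(\log n)^{\lfloor\kappa/2\rfloor+1}.$$

**Theorem 5.2.** Fix a DAG and a candidate $(i,j)$, and let $\kappa=\kappa(i,j)$.

(a) For every $\delta\in(0,1)$ there is a constant $\alpha>0$ with the following property. With spike noise on $\lfloor\alpha n\rfloor$ states and $N=o(N_\kappa)$, the laws of $N$ samples under $G^+$ and $G^-$ are within total variation distance $\delta+o(1)$.

(b) Under Assumption 3.1 with $s=\Theta(n)$, Algorithm 1 decides $(i,j)$ w.h.p. from any $N=\omega(2^{vh}N_\kappa)$ samples.

The two bounds match when $h=O(1)$. For all $h=o(\log\log n)$ they match up to a factor $(\log n)^{o(1)}$. The polynomial factor cannot be avoided by a more favorable choice of noise:

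**Theorem 5.3.** Let $n$, $v$ and the noise distributions be arbitrary. Suppose an algorithm collects $N$ samples, and before each one may adaptively set up to $t$ variables to values of its choice. Its transcripts under $G^+$ and $G^-$ are within total variation distance $8^vN^2n^{2t-\kappa(i,j)}$.

We always have $\kappa\le v-2$, with equality for the first and last nodes of a complete DAG. This gives the cost of learning a whole graph.

**Corollary 5.4.** Consider the noise distributions satisfying Assumption 3.1 with $s=\Theta(n)$ and $h=O(1)$. Any $\omega(n^{v/2-1}(\log n)^{\lfloor v/2\rfloor})$ samples suffice to learn every DAG on $v$ nodes w.h.p. No algorithm achieves this with $o(n^{v/2-1}(\log n)^{\lfloor v/2\rfloor})$ samples.

In particular, the peeling algorithm of Compton et al. (2022) cannot be implemented with a number of samples polynomial in both $n$ and $v$.

**Proof overview for Theorems 5.2 and 5.3.** In a witness, the difference at $i$ must disappear along each of $\kappa$ disjoint paths. Each disappearance is a collision of probability $1/n$, so about $n^{\kappa/2}$ distinct noise vectors are needed. There are too few vectors with at most $\lfloor\kappa/2\rfloor$ nonzero coordinates to make a witness likely. We must therefore wait for vectors with one more, and each nonzero coordinate costs a factor $\log n$.

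For the upper bound we take a minimum vertex cut between $i$ and $j$. We compare samples that have rare noise at $i$ and on one half of the cut with samples that have rare noise at $i$ and on the other half. Dividing the cut between the two samples gives the right power of $\log n$. Appendix C has the full proofs.

### 5.1. A Sorting and Pruning Algorithm

The algorithm needs no knowledge of $s$, $h$, $\gamma$ or $\kappa$. For fixed $v$ its running time is polynomial in the size of the data.

**Algorithm 1** (input: $N$ samples).

1. Let $d_u$ be the number of distinct values of $X_u$ in the first $\min(N,\lfloor n^{1/4}\rfloor)$ samples. Sort the nodes by increasing $d_u$, and draw an edge from each node to every later node.
2. For each node $j$, each earlier node $i$, and each set $S\not\ni i$ of nodes earlier than $j$:
   - Looking only at the coordinates $S\cup\{i\}$, select disjoint pairs of samples that agree on $S$ and differ at $i$. Select as many as possible, up to $\lfloor\sqrt n\rfloor$.
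   - If some selected pair agrees at $j$, delete the edge $i\to j$.
3. Return the remaining graph.

**Proposition 5.5.** Suppose Assumption 3.1 holds and $N=\omega(2^{vh}\log n)$.

(a) W.h.p. step 1 finds a topological order of $G$.

(b) W.h.p. step 2 deletes no edge of $G$.

(c) Suppose a candidate $(i,j)$ is not an edge, and w.h.p. the samples contain $\omega(2^h)$ disjoint witnesses for it. Then w.h.p. $i\to j$ is absent from the output.

Part (a) is optimal for bounded $h$. With spike noise and $N=o(\log n)$, w.h.p. every sample has the zero noise vector. The outcome of that vector is uniform on $[n]^V$ for every graph, so it reveals nothing about the order.

## 6. Examples

The table lists both thresholds when $i$ is the first node and $j$ is the last. The last column assumes $s=\Theta(n)$ and $h=O(1)$.

| Graph | $\kappa$ | Noise states | Samples |
|---|---|---|---|
| Three-node line or triangle | 1 | $n^{1/4}$ | $\sqrt n\log n$ |
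| Four-node line | 1 | $n^{1/6}$ | $\sqrt n\log n$ |
| Diamond | 2 | $n^{1/3}$ | $n\log^2n$ |
| Complete DAG | $v-2$ | $n^{(v-2)/(2v-2)}$ | $n^{v/2-1}(\log n)^{\lfloor v/2\rfloor}$ |

The line $1\to2\to3\to4$ has two patterns. For $D=\{1\}$ the maximum in (2) is $1/4$, attained at $A=\{1,2\}$. For $D=\{1,2\}$ it is $1/6$, attained at $A=\{1,2,3\}$. The other rows are computed in the proof of Corollary 4.3. The first two rows show that $\kappa$ does not determine $\gamma$.

## 7. Conclusion

We have found the noise support and the sample size needed to decide each edge in the entropic graph model. Random mechanisms with little noise rarely lose information about their inputs. This makes the causal order easy to see. It also makes a cause nearly redundant given its mediators, which hides its direct effect. Evaluations that supply the true skeleton therefore omit the expensive part of the problem.

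Three questions remain. We have not determined the sample complexity when $n^\gamma\ll s\ll n$. We do not claim that the dependence on $t$ in Theorem 5.3 is tight. Finally, our upper bounds use a different algorithm from peeling, and we do not know whether minimum-entropy coupling tests can attain them.

## A. Proofs of Lemma 3.3 and Proposition 5.5

### A.1. Proof of Lemma 3.3

Use the same table $f_u$ in both models for every $u\ne j$. These tables determine $X_W$ in every run. Order $\Omega$ arbitrarily. For $y\in[n]^Q$, let $\phi(y)$ be the value of $X_i$ in the first run with $X_Q=y$, or $1$ if there is no such run. Draw $f_j^+$ independently of the other tables, and set
$$f_j^-(y,a)=f_j^+(y,\phi(y),a).$$
Given the other tables, $\phi$ is fixed, and distinct cells of $f_j^-$ copy distinct cells of $f_j^+$. Thus $f_j^-$ is uniform and independent of the other tables, as required.

If $\Omega$ contains no witness, then $X_i=\phi(X_Q)$ in every run of $\Omega$. The models then agree at $j$, and by induction at every descendant of $j$. ∎

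### A.2. Proof of Proposition 5.5

**Sorting.** Let $N_0=\min(N,\lfloor n^{1/4}\rfloor)$, and consider only the first $N_0$ samples. Which cells of $f_w$ they read is independent of $f_w$. So with probability at least $1-vN_0^2/n$, in every table the distinct cells read have distinct entries. In that case $d_w$ equals the number of cells of $f_w$ that are read.

By (1), the zero noise vector has probability at least $2^{-vh}$. The vectors that are nonzero only at $w$ have total probability at least $2^{-vh}\varepsilon/2$. Since $N_0=\omega(2^{vh}\log n)$, w.h.p. both kinds occur, for every $w$.

Let $u\to w$ be an edge. Project each cell of $f_w$ that is read to its $X_u$ coordinate. This map is onto the $d_u$ observed values of $X_u$. It is not injective, because the two kinds of vectors above read different cells with the same $X_u$. Hence $d_w>d_u$, which proves (a).

**Keeping true edges.** Fix an edge $i\to j$ and a set $S\subseteq W\setminus\{i\}$. Define the selected pairs for $(S,i)$ whether or not the algorithm examines them. They are determined by the noise and the tables on $W$, so they are independent of $f_j$. Each pair reads two different cells of $f_j$, and so agrees at $j$ with probability $1/n$. The probability that this happens for any edge, set and pair is at most $v^22^v/\sqrt n$. When the order is topological, only sets $S\subseteq W\setminus\{i\}$ are examined. This proves (b).

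**Deleting false edges.** Let $(i,j)$ be as in (c), so that $Q=\mathrm{Pa}(j)$. Since $\sqrt n=\omega(2^h)$, w.h.p. the number $k$ of selected pairs for $(Q,i)$ is $\omega(2^h)$. Condition on all tables and on the noise in $W$. By (1), each pair has equal values of $E_j$ with probability at least $2^{-h}$, independently of the other pairs. Such a pair agrees at $j$, and one exists except with probability $\exp(-k2^{-h})=o(1)$.

In a topological order, either $j$ precedes $i$ and the edge is never drawn, or $S=Q$ is examined and the edge is deleted. ∎

## B. Proof of Theorem 4.2

### B.1. Proof Outline

We express witnesses as embeddings of a hypergraph. A first moment bound excludes them below the threshold, and a second moment bound produces one above it.

### B.2. Complete Proof

**Witnesses as embeddings.** For $u\in W$, define
$$R_u=\{(y,f_u(y,a)):\ y\in[n]^{\mathrm{Pa}(u)},\ \Pr(E_u=a)>0\}.$$
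The noise variables are independent, so $x\in[n]^W$ is a possible value of $X_W$ exactly when $(x_{\mathrm{Pa}(u)},x_u)\in R_u$ for all $u\in W$.

For a pattern $D$, build a hypergraph $\mathcal H_D$ as follows. Take two copies of $W$, and identify the two copies of each node outside $D$. In each copy, and for each $u\in W$, add the hyperedge $\{u\}^\uparrow$ with label $u$. The two hyperedges with label $u$ coincide exactly when $u\notin D^\downarrow$, and we then count them once. The hyperedges with labels in $A$ therefore number $m_A$ and cover $k_A$ vertices, where
$$m_A=|A|+|A\cap D^\downarrow|,\qquad k_A=|A^\uparrow|+|A^\uparrow\cap D|.$$

An *embedding* assigns values in $[n]$ to the vertices so that the two copies of each node in $D$ differ, and each hyperedge with label $u$ is sent to a tuple in $R_u$. Two noise vectors of positive probability form a witness exactly when their outcomes on $W$ form an embedding of some $\mathcal H_D$.

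**Excluding witnesses below the threshold.** A given tuple lies in $R_u$ with probability at most $s/n$. Two distinct tuples must come from distinct cells, so both lie in $R_u$ with probability at most $(s/n)^2$. Different relations are independent.

Fix a pattern $D$. By (2), some nonempty $A$ has $k_A\le(1-\gamma)m_A$. Take a union bound over the values of the $k_A$ covered vertices. An embedding exists with probability at most
$$n^{k_A}(s/n)^{m_A}\le(s/n^\gamma)^{m_A}=o(1).$$
There are at most $2^v$ patterns. Part (a) now follows from Lemma 3.3, with $\Omega$ the set of all noise vectors of positive probability.

**Reducing part (b) to one witness.** By Proposition 5.5 we may assume that $(i,j)$ is not an edge. At each node, fix $s$ noise states of probability at least $\varepsilon/s$. It suffices to show that w.h.p. some witness uses only these states on $W$. Its two noise vectors, restricted to $W$, then have probability at least $(\varepsilon/n)^{v-1}$ each. Each is expected at least $n\varepsilon^{v-1}$ times in $n^v$ samples, and so occurs at least $\sqrt n$ times w.h.p. Proposition 5.5(c) then applies.

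If $G^-$ has no path from $i$ to $j$, two noise vectors differing only at $i$ form a witness with probability $1-1/n$, and we are done. Otherwise there is a path from $i$ to $Q$, and it leaves every pattern $D$. Then $|D^\downarrow|>|D|$, and taking $A=W$ in (2) shows that $\gamma>0$. We may therefore assume that $s$ grows polynomially in $n$.

**Making the tuples independent.** For each $u\in W$ and each parent value $y$, list the entries $f_u(y,a)$ for the $s$ fixed states. Extend the list with further independent uniform values. Keep its first $K_{u,y}$ entries, where the $K_{u,y}$ are independent Poisson variables of mean $s/2$. Let $R'_u$ be the resulting relation.

By Poisson splitting, tuples belong to $R'_u$ independently, each with probability
$$\rho=1-\exp(-s/(2n))=\Theta(s/n).$$
All $K_{u,y}$ are at most $s$, except with probability at most $vn^v\exp(-\Omega(s))=o(1)$. So it suffices to find an embedding into the relations $R'_u$.

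**Controlling asymmetric parts.** Fix a pattern $D$ attaining the minimum in (2). For a set $\mathcal F$ of hyperedges, let $k(\mathcal F)$ be the number of vertices it covers, and put
$$g(\mathcal F)=k(\mathcal F)-(1-\gamma)|\mathcal F|.$$
Let $\sigma$ exchange the two copies of $W$. A $\sigma$-invariant set $\mathcal F$ consists of all hyperedges with labels in some $A$, so $g(\mathcal F)\ge0$ by (2). The function $g$ is submodular and $\sigma$-invariant. Hence, for every $\mathcal F$,
$$2g(\mathcal F)=g(\mathcal F)+g(\sigma\mathcal F)\ge g(\mathcal F\cup\sigma\mathcal F)+g(\mathcal F\cap\sigma\mathcal F)\ge0.\tag{3}$$

**Finding an embedding.** Consider assignments in which the first copy of each node in $D$ is odd and the second is even. Every vertex has $\Theta(n)$ allowed values. Let $Z$ count the assignments that are embeddings into the $R'_u$.

By parity, two distinct hyperedges with the same label are never sent to the same tuple, even by different assignments. So two assignments share tuples exactly on the set $\mathcal F$ of hyperedges where they agree. A given $\mathcal F$ arises for a fraction $O(n^{-k(\mathcal F)})$ of the pairs of assignments. For such a pair, the probability that both are embeddings is $\rho^{-|\mathcal F|}$ times the product of the two individual probabilities. By (3),
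$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}
=O\Big(\sum_{\mathcal F\ne\emptyset}n^{-k(\mathcal F)}\rho^{-|\mathcal F|}\Big)
=O\Big(\sum_{\mathcal F\ne\emptyset}(n^{1-\gamma}\rho)^{-|\mathcal F|}\Big)=o(1),$$
because $n^{1-\gamma}\rho=\Theta(s/n^\gamma)\to\infty$. Chebyshev's inequality gives $Z>0$ w.h.p. ∎

### B.3. Proof of Corollary 4.3

For any candidate, take $D=\{i\}$. If $A\cap D^\downarrow=\emptyset$, then $k_A/m_A\ge1$. Otherwise $i\in A^\uparrow$, and since $|A|\le v-1$,
$$\frac{k_A}{m_A}\ge\frac{|A|+1}{2|A|}\ge\frac{v}{2v-2}.$$
Thus $\gamma(i,j)\le\gamma_v$, and Theorem 4.2(b) applies to every candidate. By Proposition 5.5(a), w.h.p. no other pair is output.

Now suppose that each of the other $v-2$ nodes is a child of $i$ and a parent of $j$. This holds for the triangle, the diamond and the complete DAG. The only pattern is $D=\{i\}$, and $D^\downarrow=W$. Taking $A=W$ gives $k_A=v$ and $m_A=2v-2$. So $\gamma(i,j)=\gamma_v$, and Theorem 4.2(a) gives the lower bound. ∎

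## C. Proofs of Theorems 5.2 and 5.3

### C.1. Proof Outline

Disjoint paths bound the probability of a witness, which gives both lower bounds. For the upper bound, a minimum cut identifies two types of samples that form witnesses at the matching rate. Throughout, $r=\lfloor\kappa/2\rfloor+1$.

### C.2. Complete Proof

**Bounding the probability of a witness.** Say that two runs *merge* at $u$ if they agree at $u$, and either they read different cells of $f_u$ or at least one of them intervenes at $u$.

**Lemma C.1.** Fix $e,e',I,I'$, and let $z\in[n]^I$ and $z'\in[n]^{I'}$ be independent and uniform. The runs $(e,I,z)$ and $(e',I',z')$ form a witness with probability at most $2^vn^{-\kappa}$.

*Proof.* Process the nodes in topological order. At node $u$, reveal $f_u$ and any forced values at $u$. Given the earlier steps, a merge at $u$ has probability at most $1/n$. So the runs merge at all nodes of a given $\kappa$-element set with probability at most $n^{-\kappa}$.

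Take $\kappa$ paths as in Definition 5.1. The runs of a witness differ at the start of each path. They agree at its last interior node, which lies in $Q$. The first node of the path where they agree is therefore interior, and they merge there. This gives $\kappa$ distinct merges. A union bound over at most $2^v$ sets completes the proof. ∎

**Proving Theorem 5.3.** Draw the $N$ noise vectors and the algorithm's random coins in advance, and condition on them. Let $\Omega$ contain all runs that use one of these vectors and have $|I|\le t$. There are at most $4^vN^2$ choices of $(e,e',I,I')$, and for each there are at most $n^{2t}$ choices of $(z,z')$. By Lemma C.1, the expected number of witnesses in $\Omega$ is at most $8^vN^2n^{2t-\kappa}$.

Use the coupling of Lemma 3.3. If there is no witness, every possible request receives the same answer in both models, so the transcripts are equal. ∎

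**Proving Theorem 5.2(a).** Take $\alpha=(\delta/8^v)^{1/2}$ and $s=\lfloor\alpha n\rfloor$. Let $L$ be the number of noise vectors with fewer than $r$ nonzero coordinates. Then
$$L\le2^vs^{r-1}=O(n^{\kappa/2}).$$
Let $B$ be the number of samples whose noise has at least $r$ nonzero coordinates. It is binomial, with mean
$$\lambda\le2^vN\varepsilon^r=o(n^{\kappa/2}).$$
The samples contain at most $L+B$ distinct noise vectors, and two equal vectors never form a witness. Condition on the noise and apply Lemmas 3.3 and C.1. The total variation distance is at most
$$2^vn^{-\kappa}\,\mathbb E\binom{L+B}{2}\le2^vn^{-\kappa}\left(\binom L2+L\lambda+\frac{\lambda^2}{2}\right)=2^vn^{-\kappa}\binom L2+o(1).$$
If $\kappa\le1$, then $L=1$ and the first term is zero. Otherwise $2\le2(r-1)\le\kappa$, and the first term is at most $8^v(s/n)^2\le\delta$. ∎

**Choosing a cut.** We turn to Theorem 5.2(b). By Proposition 5.5 we may assume that $(i,j)$ is not an edge, and we need only find $\omega(2^h)$ disjoint witnesses.

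We use the directed vertex form of Menger's theorem (Menger, 1927). When $i\to j$ is not an edge, the maximum number of internally disjoint directed paths from $i$ to $j$ equals the minimum size of a set of other nodes that meets every directed path from $i$ to $j$. Let $C$ be such a minimum set. Then $|C|=\kappa$, and $C\subseteq W$ because its nodes are ancestors of $j$.

Let $D$ contain $i$ and all nodes of $W$ reachable from $i$ while avoiding $C$. Then $D\cap Q=\emptyset$. By minimality, each $c\in C$ lies on a path from $i$ to $j$ that meets $C$ only at $c$, so $c$ has a parent in $D$. It follows that $D^\downarrow$ is the disjoint union of $D$ and $C$.

Choose disjoint sets $C_1,C_2\subseteq C$, each of size $r-1$. For $\tau\in\{1,2\}$, define a distribution $\pi_\tau$ on noise vectors for $W$. The coordinates $u\in\{i\}\cup C_\tau$ are independent and uniform on $T_u$, and all other coordinates are $0$.

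**Lemma C.2.** Let $\xi_1,\dots,\xi_M\sim\pi_1$ and $\eta_1,\dots,\eta_M\sim\pi_2$ be independent of each other and of the tables. If $s=\Theta(n)$ and $M=\omega(n^{\kappa/2})$, then w.h.p. some pair $(\xi_a,\eta_b)$ is a witness.

*Proof.* Let $Z_{ab}$ indicate that the outcomes of $\xi_a$ and $\eta_b$ differ at every node of $D$ and agree at every node of $C$. Put $Z=\sum_{a,b}Z_{ab}$. A node in $W\setminus D^\downarrow$ has noise $0$ in both vectors and has no parent in $D$. By induction, $Z_{ab}=1$ implies agreement on all of $W\setminus D$, so the pair is a witness.

*First moment.* The two noise coordinates at $i$ differ with probability $1-1/(s-1)$. Suppose they do, and that the requirements hold at all earlier nodes. Then the two vectors read different cells at the next node of $D\cup C$. Its requirement holds with probability $1-1/n$ if it is in $D$, and $1/n$ if it is in $C$. Hence
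$$\mathbb EZ\ge(1-o(1))M^2n^{-\kappa}\to\infty.\tag{4}$$

*Second moment.* Two distinct index pairs $(a,b)$ and $(a',b')$ involve $\ell\in\{3,4\}$ independent noise vectors. We claim that
$$\mathbb E[Z_{ab}Z_{a'b'}]\le n^{-2\kappa}+O\big(n^{-\kappa-(\ell-2)r}\big).\tag{5}$$
Process $W$ in topological order. At step $u$, reveal the $\ell$ noise coordinates at $u$ and the table $f_u$.

We first count collisions inside $D$. Let $\nu_i$ be $\ell$ minus the number of distinct values of $X_i$. For $u\in D\setminus\{i\}$, let $\nu_u$ be the number of distinct cells read at $u$ minus the number of distinct values obtained. Given the earlier steps,
$$\Pr(\nu_u=k\mid\text{past})=O(n^{-k}).\tag{6}$$
Indeed, $\nu_u=k$ requires $k$ repetitions among a bounded number of independent uniform draws from sets of size $\Theta(n)$. At $u=i$, these draws include the noise coordinates.

Put $\nu=\sum_{u\in D}\nu_u$. The number of cells read at a node is at least the number of values taken by any one parent. Following a path from $i$ through $D$, we see that at least $\ell-\nu$ distinct cells are read at each $c\in C$.

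If $Z_{ab}Z_{a'b'}=1$, then both pairs merge at every $c\in C$. Given the cells read at $c$, this double merge has probability at most $1/n$. If at least three distinct cells are read, it has probability at most $n^{-2}$, because it then requires equal entries on two different unordered pairs of cells. We split into two cases.

- **Case $\nu\le\ell-3$.** At least three cells are read at every $c\in C$. Multiplying the conditional bounds over $C$ shows that this case contributes at most $n^{-2\kappa}$.

- **Case $\nu\ge\ell-2$.** Call $c\in C_\tau$ *doubled* if two of the $\ell$ vectors are drawn from $\pi_\tau$. There are $(\ell-2)(r-1)$ doubled nodes. At a doubled node, those two vectors have distinct nonzero coordinates except with probability $O(1/n)$, and a vector of the other type has coordinate $0$. So three cells are read except with probability $O(1/n)$. Given the earlier steps, a double merge there has probability at most $n^{-2}+O(1/n)\cdot n^{-1}=O(n^{-2})$.

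  Now fix the values $(\nu_u)_{u\in D}$, for which there are $O(1)$ choices. The sets $D$ and $C$ are disjoint, so the conditional bounds multiply. We use (6) on $D$, the bound $O(n^{-2})$ at doubled nodes, and the bound $1/n$ on the rest of $C$. This case contributes
$$O\big(n^{-(\ell-2)}\cdot n^{-\kappa-(\ell-2)(r-1)}\big)=O\big(n^{-\kappa-(\ell-2)r}\big).$$

This proves (5). There are $O(M^\ell)$ terms with a given $\ell$, so (4) and (5) give
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+o(1)+O\left(\frac{n^{\kappa-r}}{M}+n^{\kappa-2r}\right)=1+o(1),$$
where we used $2r\ge\kappa+1$. By Chebyshev's inequality, $Z>0$ w.h.p. ∎

**Finding many witnesses in the sample.** By (1) and the definition of $T_u$, the law of $E_W$ is pointwise at least $q\pi_\tau$ for each $\tau$, where
$$q=2^{-(v-2)h}(\varepsilon/2)^r.$$
It is therefore a mixture that gives weight $q$ to $\pi_\tau$.

Write $N=\theta^22^{vh}N_\kappa$, so that $\theta\to\infty$. Form $K=\lceil\theta2^h\rceil$ disjoint batches, each with two halves of $\lfloor N/(2K)\rfloor$ samples. Generate the noise in half $\tau$ using the mixture for $\pi_\tau$. The number of draws from $\pi_\tau$ in that half is binomial with mean
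$$q\lfloor N/(2K)\rfloor=\Omega(\theta n^{\kappa/2}),$$
and so it is $\omega(n^{\kappa/2})$ w.h.p.

By Lemma C.2, each batch contains a witness with probability $1-o(1)$. Markov's inequality, applied to the number of batches without one, shows that w.h.p. at least $K/2=\omega(2^h)$ batches contain a witness. These witnesses are disjoint, and Proposition 5.5(c) completes the proof of Theorem 5.2(b). ∎
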